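\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Widely Linear Matched Filter Banks: The Exact SNR Advantage under Unknown Noise Impropriety}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang \emph{et al.} interpreted complex-valued convolutional neural networks (CNNs) through the widely linear matched filter (WLMF), and minimized an approximation to its signal-to-noise-ratio (SNR) gain over the strictly linear matched filter. Their bound concerns one template and a fixed noise basis, and the true gain can fall below it. We determine the exact lower bound for any noise covariance and any number of templates, over all complementary covariances. The least total gain equals the trace norm of the imaginary part of the whitened Gram matrix of the templates. We give a necessary and sufficient condition for attaining it, the least favorable noise in closed form, and a fixed filter bank which delivers the bound without knowledge of the complementary covariance. We also describe all achievable gain matrices, and solve the problem under any limit on the degree of impropriety and for stationary multichannel noise. In stationary noise, a single template has a positive guaranteed gain exactly when the noise spectrum at the output of its strictly linear matched filter is not even. No assumption is made on the probability density of the noise.
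\end{abstract}

\section{Introduction}
A convolutional layer searches its input for a collection of features, and can therefore be read as a bank of matched filters \cite{Stankovic}. Wang \emph{et al.} \cite{Wang} carried this reading over to complex-valued convolutional neural networks (CNNs), where a layer may process the signal alone or together with its conjugate. The two choices correspond to the strictly linear matched filter (SLMF) and the widely linear matched filter (WLMF). The benefit of the second depends on the impropriety of the noise, which is often unknown. This paper determines how much of that benefit can be guaranteed.

The setting is the following. We observe $r=x+v\in\mathbb{C}^L$, where $x$ is a known template and $v$ is zero-mean noise with covariance $R=E[vv^H]\succ0$ and complementary covariance $C=E[vv^T]$. Put
\begin{equation}
z\triangleq\begin{bmatrix}x\\x^*\end{bmatrix},\qquad
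R_q\triangleq\begin{bmatrix}R&C\\C^*&R^*\end{bmatrix},
\end{equation}
and call $C=C^T$ \emph{admissible} if $R_q\succ0$. A widely linear filter $w\in\mathbb{C}^{2L}$ has the output signal-to-noise-ratio (SNR) $|w^Hz|^2/(w^HR_qw)$, taken as zero for $w=0$. The SLMF $R^{-1}x$ and the WLMF $R_q^{-1}z$ maximize the SNR in their respective classes, and the difference of the two maxima is \cite{Wang}
\begin{equation}\label{eq:gain}
\SNR_\Delta(x)=z^HR_q^{-1}z-x^HR^{-1}x .
\end{equation}

Theorem 1 of \cite{Wang} states that this gain is positive for $x\ne0$. To quantify it, that work takes the Takagi factorization $C=Q\diag(p_i)Q^T$ and applies the approximate uncorrelating transform (AUT) \cite{AUT}, $R\simeq Q\diag(\lambda_i)Q^H$. With $\tilde x=Q^Hx$, $\rho_i=p_i/\lambda_i$ and $\epsilon_i=\Re\{\tilde x_i^2\}/|\tilde x_i|^2$, this replaces \eqref{eq:gain} by
\begin{equation}\label{eq:g}
\sum_{i=1}^L\frac{|\tilde x_i|^2}{\lambda_i}g(\rho_i,\epsilon_i),\qquad
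g(\rho,\epsilon)\triangleq\frac{1+\rho^2-2\epsilon\rho}{1-\rho^2}.
\end{equation}
The main result, \cite[Theorem 2]{Wang}, is that \eqref{eq:g} is smallest when $\rho_i=0$ for $\epsilon_i\le0$ and $\rho_i=\rho_o(\epsilon_i)$ otherwise, where
\begin{equation}
\rho_o(\epsilon)\triangleq\frac{\epsilon}{1+\sqrt{1-\epsilon^2}} .
\end{equation}
Indeed, for $0\le\epsilon\le1$, the function $g(\cdot,\epsilon)$ decreases up to $\rho_o$ and increases afterwards. Its minimum is $\sqrt{1-\epsilon^2}$, with the convention $g(1,1)=0$.

This result has three limitations. It bounds an approximation, and the true gain may be smaller (Section \ref{sec:ex}). It holds the basis $Q$ fixed, although $Q$ is part of the unknown $C$. Finally, it treats one template, whereas the channels of a layer all face the same noise. Using the strong uncorrelating transform \cite{Eriksson} in place of the AUT would remove only the first limitation.

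Other analyses of the widely linear advantage take the complementary statistics as given. They cover SNR maximization \cite{Yoon}, estimation \cite{Picinbono,Xia}, detection of random signals \cite{SSM}, and interference cancellation \cite{Chevalier}. Least favorable noise is the subject of minimax matched filtering \cite{Poor,Verdu}, whose viewpoint we adopt. It has also been studied for transmission rates with proper and improper signaling \cite{Hellings}, and a related game arises when estimates with unknown correlation are fused \cite{Leonardos}. To our knowledge, the least value of \eqref{eq:gain} has not been determined for a filter bank or for stationary noise.

We solve both problems without approximation. We first sharpen the positivity of the gain into a description of all gains that a bank can have. Next, our main theorem shows that, for every $R$ and every $X=[x_1,\dots,x_K]$,
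\begin{equation}
\inf_{C\text{ admissible}}\ \sum_{k=1}^K\SNR_\Delta(x_k)=\big\|\Im\{X^HR^{-1}X\}\big\|_1 ,
\end{equation}
where $\|\cdot\|_1$ is the sum of the singular values. It identifies all minimizers, and yields the condition of \cite{Wang} from the case $L=1$, $K=2$. We then find the exact bound under any limit on the degree of impropriety. Finally, we treat stationary noise, where even a single template has in general a positive guaranteed gain.

Section \ref{sec:bank} sets up the filter bank, Section \ref{sec:ana} derives the exact bounds, and Section \ref{sec:stat} treats stationary noise. Examples follow in Section \ref{sec:ex}, consequences for CNNs in Section \ref{sec:cnn}, and conclusions in Section \ref{sec:con}.

\section{Widely linear matched filter bank}\label{sec:bank}
Let $X\in\mathbb{C}^{L\times K}$ be nonzero, and let $Z\triangleq[X^T,X^H]^T$ have the columns $z_k$. Split the whitened Gram matrix as
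\begin{equation}
H\triangleq X^HR^{-1}X=S+j\Omega ,
\end{equation}
with $S$ real symmetric and $\Omega$ real skew-symmetric. Define the \emph{gain matrix}
\begin{equation}
G\triangleq Z^HR_q^{-1}Z-S .
\end{equation}
Then $a^TGa=\SNR_\Delta(Xa)$ for real $a$. In particular, $\tr S$ is the total SNR of the SLMFs and $\tr G$ is the total gain.

The singular values of $\Theta\triangleq R^{-1/2}C(R^*)^{-1/2}$ are the circularity coefficients of the noise \cite{Eriksson,Schreier}. The matrix $C$ is admissible if and only if $\Theta=\Theta^T$ and $\|\Theta\|<1$, where $\|\cdot\|$ is the spectral norm. We call $\|\Theta\|$ the \emph{degree of impropriety}.

One auxiliary problem serves both the time and the frequency domain. For $A,B\in\mathbb{C}^{L\times K}$ and any $\Theta$ with $\|\Theta\|<1$, not necessarily symmetric, let
\begin{equation}
\Phi(\Theta;A,B)\triangleq\tr\begin{bmatrix}A\\B\end{bmatrix}^H
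\begin{bmatrix}I&\Theta\\\Theta^H&I\end{bmatrix}^{-1}\begin{bmatrix}A\\B\end{bmatrix}.
\end{equation}
For $A=R^{-1/2}X$ and $B=A^*$, this equals $\tr S+\tr G$. Conjugating and exchanging the two blocks gives
\begin{equation}\label{eq:swap}
\Phi(\Theta;A,B)=\Phi(\Theta^T;B^*,A^*).
\end{equation}
Completing the square gives $\Phi=\max_{U_1,U_2}\ell$, where
\begin{align}\label{eq:ell}
\ell\triangleq{}&2\Re\tr\big(U_1^HA+U_2^HB-U_1^H\Theta U_2\big)\nonumber\\
&-\|U_1\|_F^2-\|U_2\|_F^2 .
\end{align}
Hence $\Phi$ is jointly convex in $(\Theta,A,B)$.

The function $\ell$ also bounds the performance of fixed filters. Take $F=[f_1,\dots,f_K]$ and $w_k=[f_k^T,f_k^H]^T$. Since $|a|^2/b\ge2\Re\{a\}-b$ for $b>0$,
\begin{equation}\label{eq:fixed}
\sum_k\frac{|w_k^Hz_k|^2}{w_k^HR_qw_k}\ge\sum_k\big(2\Re\{w_k^Hz_k\}-w_k^HR_qw_k\big).
\end{equation}
The right side is $\ell$ at $A=B^*=R^{-1/2}X$ and $U_1=U_2^*=R^{1/2}F$.

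Write $H_1=A^HA$, $H_2=B^HB$, $h=\frac12\tr(H_1+H_2)$ and $\Delta=\frac12(H_1-H_2)$. Define $\Psi_1(H_1,H_2)\triangleq\|\Delta\|_1$ and, for $0<\rho<1$,
\begin{align}
\Psi_\rho(H_1,H_2)&\triangleq\frac{(1+\rho^2)h-\rho\,\mu_\rho}{1-\rho^2},\label{eq:psi}\\
\mu_\rho&\triangleq\min_{\rho I\preceq Y\preceq\rho^{-1}I}\tr(H_1Y+H_2Y^{-1}).\label{eq:mu}
\end{align}

\textit{Lemma 1}: (i) Let $V$ be Hermitian with $\|V\|\le1$. The choice $U_1=A(I+V)/2$, $U_2=B(I-V)/2$ gives $\ell\ge h+\tr(\Delta V)$ whenever $\|\Theta\|\le1$.

(ii) For $0<\rho\le1$,
\begin{equation}\label{eq:lemma}
\inf_{\|\Theta\|<\rho}\Phi(\Theta;A,B)=h+\Psi_\rho(H_1,H_2).
\end{equation}

(iii) If $A$ and $B$ are rows and $h>0$, then $\Psi_\rho=h\,g(\min\{\rho,\rho_o(\epsilon)\},\epsilon)$ with $\epsilon=|AB^H|/h$.

\textit{Proof:} (i) Put $\Pi=(I+V)/2$ and $\Lambda=(\Pi-\Pi^2)^{1/2}$. Then
\begin{align*}
2\Re\tr(U_1^H\Theta U_2)&=2\Re\tr\big((A\Lambda)^H\Theta B\Lambda\big)\\
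&\le\tr\big((H_1+H_2)\Lambda^2\big).
\end{align*}
The three terms subtracted in \eqref{eq:ell} therefore add up to at most $\tr(H_1\Pi)+\tr(H_2(I-\Pi))=h+\tr(\Delta V)$. The remaining terms add up to twice this number.

(ii) Extend $\Phi=\sup\ell$ to $\|\Theta\|\le1$, allowing the value $+\infty$. By convexity along the segments from $\Theta=0$, the infima over the open and the closed ball of radius $\rho$ agree. The closed ball is compact and convex, and $\ell$ is continuous, affine in $\Theta$ and concave in $(U_1,U_2)$. By the minimax theorem \cite{Sion}, we may minimize over $\Theta$ first. This turns the cross term of $\ell$ into $-2\rho\|U_2U_1^H\|_1$. We now use Alberti's variational formula for the fidelity \cite[Sec. 3.2]{Watrous}, applied to $U_1^HU_1$ and $U_2^HU_2$:
\[
2\|U_2U_1^H\|_1=\inf_{T\succ0}\tr\big(U_1TU_1^H+U_2T^{-1}U_2^H\big).
\]
Exchanging the two suprema and maximizing over $U_1,U_2$, we find that the left side of \eqref{eq:lemma} equals
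\begin{equation}\label{eq:T}
\sup_{T\succ0}\tr\big[H_1(I+\rho T)^{-1}+H_2(I+\rho T^{-1})^{-1}\big].
\end{equation}

\textit{Case 1):} $\rho=1$. The two inverses are $(I\pm V)/2$, where $V$ ranges over the Hermitian matrices with $\|V\|<1$. Thus \eqref{eq:T} is $h+\sup_V\tr(\Delta V)=h+\|\Delta\|_1$.

\textit{Case 2):} $\rho<1$. The matrix $Y=(\rho I+T)(I+\rho T)^{-1}$ ranges over $\rho I\prec Y\prec\rho^{-1}I$. The two inverses are $(I-\rho Y)/(1-\rho^2)$ and $(I-\rho Y^{-1})/(1-\rho^2)$. Thus \eqref{eq:T} is $(2h-\rho\mu_\rho)/(1-\rho^2)=h+\Psi_\rho$.

(iii) Here $\Theta$ is a scalar, and
\[
\Phi=\frac{2h-2\Re\{\Theta^*AB^H\}}{1-|\Theta|^2}.
\]
The minimizing phase of $\Theta$ gives $\Phi=h+h\,g(|\Theta|,\epsilon)$. The claim follows from (ii) and the monotonicity of $g$.\hfill\qedsymbol

\section{Performance analysis of the filter bank}\label{sec:ana}
We begin by determining which gains can occur together when $R$ and $X$ are fixed.

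\textit{Theorem 1}: For every admissible $C$, the gain matrix is real symmetric and
\begin{equation}\label{eq:region}
G-j\Omega\succeq0,\qquad\rank(G-j\Omega)\le L .
\end{equation}
If the templates are linearly independent over $\mathbb{R}$, then $G\succ0$, and conversely every real symmetric $G\succ0$ satisfying \eqref{eq:region} is the gain matrix of some admissible $C$.

\textit{Proof:} Put $D\triangleq X^*-C^*R^{-1}X$ and $\Sigma\triangleq R^*-C^*R^{-1}C\succ0$. Block inversion of $R_q$, as in \cite{Picinbono,Wang}, gives $Z^HR_q^{-1}Z=H+D^H\Sigma^{-1}D$. Therefore
\begin{equation}\label{eq:schur}
G-j\Omega=D^H\Sigma^{-1}D,
\end{equation}
which proves \eqref{eq:region}.

For the other claims, whiten so that $R=I$, and define
\[
\Xi=\begin{bmatrix}\Re X\\\Im X\end{bmatrix},\
N=\begin{bmatrix}\Re C&\Im C\\\Im C&-\Re C\end{bmatrix},\
J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.
\]
Then $S=\Xi^T\Xi$ and $\Omega=\Xi^TJ\Xi$. The unitary change from augmented to real coordinates sends $Z$ to $\sqrt2\,\Xi$ and $R_q$ to $I+N$. The admissible $C$ correspond exactly to the real symmetric $N$ with $JNJ^{-1}=-N$ and $\|N\|<1$. Hence
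\begin{equation}\label{eq:M}
G=\Xi^TM\Xi,\qquad M=(I-N)(I+N)^{-1}\succ0 .
\end{equation}
This matrix is real symmetric, and it is positive definite if $\Xi$ has full column rank.

For the converse, conjugate \eqref{eq:region} and factor $G+j\Omega=X_1^HX_1$ with $X_1\in\mathbb{C}^{L\times K}$. The real form $\Xi_1$ of $X_1$ satisfies
\[
\Xi_1^T\Xi_1=G\succ0,\qquad\Xi_1^TJ\Xi_1=\Omega=\Xi^TJ\Xi .
\]
So $\Xi a\mapsto\Xi_1a$ is a linear bijection between two subspaces of $\mathbb{R}^{2L}$ that preserves the nondegenerate alternating form $J$. By Witt's theorem \cite[Ch. III]{Artin}, any such bijection extends to a matrix $T$ with $T^TJT=J$. Then also $TJT^T=J$, so that $M=T^TT\succ0$ obeys $JMJ^{-1}=M^{-1}$ and $\Xi^TM\Xi=G$. Its Cayley transform $N=(I-M)(I+M)^{-1}$ is symmetric, has norm less than one, and obeys $JNJ^{-1}=-N$. By \eqref{eq:M}, the corresponding $C$ has the gain matrix $G$.\hfill\qedsymbol

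\textit{Corollary 1}: Any two templates satisfy
\[
\SNR_\Delta(x_1)\,\SNR_\Delta(x_2)\ge\big(\Im\{x_1^HR^{-1}x_2\}\big)^2 .
\]

\textit{Proof:} By \eqref{eq:region}, $G_{11}G_{22}\ge G_{12}^2+\Omega_{12}^2$.\hfill\qedsymbol

\textit{Remark 1}: The first condition in \eqref{eq:region} has the form of Robertson's uncertainty relation \cite{Robertson}. If $\Omega_{12}\neq0$, noise that drives the gain of one channel to zero drives that of the other to infinity.

We now state the main result. Let $|\Omega|\triangleq(\Omega^T\Omega)^{1/2}$, let $\sgn$ act on the eigenvalues of a Hermitian matrix with $\sgn0=0$, and define
\begin{equation}
\Pi\triangleq\tfrac12\big(I+\sgn(j\Omega)\big),\qquad C_o\triangleq X(S+|\Omega|)^\dagger X^T ,
\end{equation}
where $\dagger$ denotes the pseudo-inverse.

\textit{Theorem 2}: For every $R\succ0$ and every $X$, the following hold.

(i) Every admissible $C$ gives
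\begin{equation}\label{eq:main}
\sum_{k=1}^K\SNR_\Delta(x_k)\ge\|\Omega\|_1 ,
\end{equation}
with equality if and only if
\begin{equation}\label{eq:cond}
C^*R^{-1}X\Pi=X^*\Pi .
\end{equation}

(ii) The matrices $tC_o$, $0<t<1$, are admissible, and their total gain tends to $\|\Omega\|_1$ as $t\to1$.

(iii) Some admissible $C$ attains the bound if and only if $\ker\Omega\subseteq\ker X$. In that case $C_o$ is admissible and has the gain matrix $|\Omega|$.

(iv) The filters $w_k=[f_k^T,f_k^H]^T$ given by
\begin{equation}\label{eq:robust}
[f_1,\dots,f_K]=R^{-1}X\Pi
\end{equation}
have a total SNR of at least $\tr S+\|\Omega\|_1$ for every admissible $C$.

\textit{Proof:} (i) We have $\Pi\succeq0$, $\Pi+\Pi^T=I$ and $2\tr(j\Omega\Pi)=\|\Omega\|_1$. Since $G$ is symmetric, $\tr G=2\tr(G\Pi)$. Together with \eqref{eq:schur}, this yields
\begin{equation}\label{eq:excess}
\tr G=\|\Omega\|_1+2\big\|\Sigma^{-1/2}D\Pi^{1/2}\big\|_F^2 .
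\end{equation}
The last term vanishes exactly when $D\Pi=0$, which is \eqref{eq:cond}.

(ii) Replace $X$ by $XO$ for a suitable real orthogonal $O$, and delete the zero columns. This makes the templates independent over $\mathbb{R}$ and does not affect claims (ii) and (iii). Now $W\triangleq S+|\Omega|\succ0$, and $W\succeq H$ because $|\Omega|\succeq j\Omega$. By Schur complements, $W\succeq X^HR^{-1}X$ is equivalent to $R_u\triangleq R-XW^{-1}X^H\succeq0$. As $W$ is real,
\begin{equation}\label{eq:split}
R_q(C_o)=ZW^{-1}Z^H+\diag(R_u,R_u^*)\succeq0 .
\end{equation}
It follows that $R_q(tC_o)=tR_q(C_o)+(1-t)\diag(R,R^*)$ is positive definite and dominates $tZW^{-1}Z^H$. Schur complements again give $Z^HR_q(tC_o)^{-1}Z\preceq W/t$, that is,
\begin{equation}\label{eq:upper}
G\preceq W/t-S .
\end{equation}
The right side tends to $|\Omega|$, whose trace is $\|\Omega\|_1$.

(iii) After the above reduction, $X$ annihilates no nonzero real vector. Since $\ker\Omega$ has a real basis, the stated condition means that $\Omega$ is nonsingular. Suppose the bound is attained and $\Omega a=0$ with $a$ real. Then $\Pi a=a/2$, so $Da=0$. By \eqref{eq:schur}, $a^TGa=0$, and $a=0$ by \textit{Theorem 1}.

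Conversely, let $\Omega$ be nonsingular and let $[u_1^T,u_2^T]^T$ lie in the kernel of \eqref{eq:split}. Then
\[
R_uu_1=0,\quad R_u^*u_2=0,\quad X^Hu_1+X^Tu_2=0 .
\]
With $a=W^{-1}X^Hu_1=-W^{-1}X^Tu_2$, the first two equations read $Ru_1=Xa$ and $R^*u_2=-X^*a$. Hence $Wa=Ha=H^*a$, so $\Omega a=0$, and $a$, $u_1$, $u_2$ all vanish. Thus $C_o$ is admissible and \eqref{eq:upper} holds at $t=1$. From $G\preceq|\Omega|$ and \eqref{eq:main} we obtain $G=|\Omega|$.

(iv) Apply \textit{Lemma 1}(i) with $A=B^*=R^{-1/2}X$, $\Delta=j\Omega$ and $V=\sgn(j\Omega)$. Since $I-\Pi=\Pi^*$, we have $U_2=U_1^*$, and \eqref{eq:fixed} completes the proof.\hfill\qedsymbol

\textit{Remark 2}: By (ii) and (iv), knowing $C$ does not increase the guaranteed total SNR. By \eqref{eq:split}, the least favorable noise is a combination of the templates with real random amplitudes, plus uncorrelated proper noise. Weighted totals are covered by scaling the columns of $X$. The passage from $G\succeq j\Omega$ to $\tr G\ge\|\Omega\|_1$ is a lemma of Holevo from quantum estimation \cite[Ch. 6]{Holevo}; we included its proof to obtain \eqref{eq:cond}.

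\textit{Remark 3}: \textit{Theorem 2} contains the condition of \cite{Wang}. For $\tilde x_i=a+jb$, the $i$th term of \eqref{eq:g} equals
\[
\frac{a^2}{\lambda_i}\,\frac{1-\rho_i}{1+\rho_i}+\frac{b^2}{\lambda_i}\,\frac{1+\rho_i}{1-\rho_i},
\]
which is the total gain for $L=1$, $X=[a,jb]$, $R=\lambda_i$ and $C=p_i$. Here $\|\Omega\|_1=2|ab|/\lambda_i$ and $C_o/\lambda_i=(|a|-|b|)/(|a|+|b|)=\rho_o(\epsilon_i)$. If $\epsilon_i<0$, the constraint $p_i\ge0$ excludes this value, and convexity moves the minimum to $\rho_i=0$.

When the impropriety is known to be moderate, more can be guaranteed.

\textit{Theorem 3}: For $0<\rho<1$, the minimum total gain over all noises with degree of impropriety at most $\rho$ is exactly $\Psi_\rho(H,H^*)$. With $\delta\triangleq\|\Omega\|_1/\tr S$ and $\epsilon\triangleq\sqrt{1-\delta^2}$, it satisfies
\begin{equation}\label{eq:cap}
\Psi_\rho(H,H^*)\ge g\big(\min\{\rho,\rho_o(\epsilon)\},\epsilon\big)\tr S ,
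\end{equation}
and equality occurs for every pair $(\rho,\delta)$ for a suitable bank.

\textit{Proof:} Take $A=B^*=R^{-1/2}X$. By \eqref{eq:swap} and convexity, replacing $\Theta$ by $(\Theta+\Theta^T)/2$ increases neither $\Phi$ nor $\|\Theta\|$. The first claim thus follows from \textit{Lemma 1}(ii) and the continuity of $\Phi$ on the closed ball.

Note that $\delta\le1$, since $\|H-H^*\|_1\le2\tr S$, and that $\rho_o=\sqrt{(1-\delta)/(1+\delta)}$. For $\rho\ge\rho_o$, inequality \eqref{eq:cap} is \eqref{eq:main}. For $\rho<\rho_o$, let $Y$ equal $\rho_o$, $1$ and $\rho_o^{-1}$ on the positive, null and negative eigenspaces of $j\Omega$, respectively. This $Y$ is feasible in \eqref{eq:mu}, so
\begin{align*}
\mu_\rho&\le\tr\big(S(Y+Y^{-1})\big)+\tr\big(j\Omega(Y-Y^{-1})\big)\\
&\le\big[\rho_o+\rho_o^{-1}-\delta(\rho_o^{-1}-\rho_o)\big]\tr S=2\epsilon\tr S .
\end{align*}
Substitution into \eqref{eq:psi} gives \eqref{eq:cap}. Finally, the banks $A=[a,jb]$ with real $a,b$ realize every $\delta\in[0,1]$ and have $|AB^H|/h=\epsilon$. They give equality by \textit{Lemma 1}(iii).\hfill\qedsymbol

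\textit{Remark 4}: The exact value requires only the convex program \eqref{eq:mu}, whose size does not depend on $L$. For one template, $Y=1$ is optimal and the least gain is $x^HR^{-1}x\,(1-\rho)/(1+\rho)$. This vanishes as $\rho\to1$, but the noise responsible is in general not stationary.

\section{Performance analysis in stationary noise}\label{sec:stat}
Let $v(n)\in\mathbb{C}^d$ be noise on $d$ input channels, wide-sense stationary jointly with its conjugate. Its power spectrum $P(\omega)$ is given, bounded and uniformly positive definite. Its complementary spectrum $P_c(\omega)$ is unknown. We identify square-summable sequences with their Fourier transforms, write $\langle\cdot\rangle$ for the average over $[-\pi,\pi]$, and put $A^\#(\omega)\triangleq A^*(-\omega)$, which is the transform of the conjugate sequence.

The augmented noise has the spectrum \cite[Ch. 8]{Schreier}
\begin{equation}\label{eq:spec}
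\begin{bmatrix}P&P_c\\P_c^H&P^\#\end{bmatrix},\qquad P_c=P^{1/2}\,\Theta\,(P^\#)^{1/2},
\end{equation}
where $\Theta(-\omega)=\Theta^T(\omega)$ and $\|\Theta(\omega)\|\le1$. Conversely, each measurable $\Theta$ with these two properties is realized by a Gaussian process.

The templates are the columns of $X(n)\in\mathbb{C}^{d\times K}$, where $n$ runs over a window $\cI$ of $L$ consecutive samples, and the filters are supported on $\cI$. Stacking the samples gives the model of Section \ref{sec:bank}. For $0<\rho\le1$, let $\Gamma_\cI(\rho)$ be the infimum of the total gain over all such noises with $\operatorname{ess\,sup}\|\Theta(\omega)\|<\rho$. Let $F_0$ be the bank of SLMFs, padded with zeros. An \emph{extension} is a square-summable sequence $\tilde X$ that agrees with $X$ on $\cI$, and we write $\tilde H(\omega)=\tilde X^HP^{-1}\tilde X$.

\textit{Theorem 4}: (i) For every window,
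\begin{equation}\label{eq:window}
\Gamma_\cI(\rho)=\inf_{\tilde X}\Big\langle\big\|P^{-1/2}(\tilde X-PF_0)\big\|_F^2+\Psi_\rho(\tilde H,\tilde H^\#)\Big\rangle ,
\end{equation}
where the infimum is over all extensions.

(ii) $\Gamma_\cI(1)=0$ if and only if all auto- and cross-correlation sequences of the noise at the outputs of the $K$ SLMFs are real.

(iii) Let $X$ be a fixed square-summable sequence and $H(\omega)=X^HP^{-1}X$. As $\cI$ increases to $\mathbb{Z}$, $\Gamma_\cI(\rho)$ converges to $\Gamma_\infty(\rho)\triangleq\langle\Psi_\rho(H,H^\#)\rangle$. In particular,
\begin{equation}\label{eq:limit}
\Gamma_\infty(1)=\frac1{4\pi}\int_{-\pi}^{\pi}\|H(\omega)-H^*(-\omega)\|_1\,d\omega .
\end{equation}

(iv) Let $X$ and $P^{-1}$ be trigonometric polynomials, as for finite templates in white or autoregressive noise. Suppose that $\cI$ contains the support of $P^{-1}X$ and $m$ further samples on each side. Then
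\begin{equation}\label{eq:rate}
0\le\Gamma_\infty(1)-\Gamma_\cI(1)\le\frac{\pi^2}{2(m+2)^2}\sum_l l^2\|\Omega_l\|_1 ,
\end{equation}
where $\Omega_l$ is the imaginary part of the $l$th Fourier coefficient of $H$.

\textit{Proof:} (i) Let $\cR$ be a bounded and boundedly invertible covariance operator on square-summable sequences, with block $R$ on $\cI$. Let $f=R^{-1}x$ be padded with zeros. For an extension $\tilde x$ of $x$, the sequence $e=\tilde x-\cR f$ vanishes on $\cI$ and is therefore orthogonal to $f$. Thus
\begin{equation}\label{eq:pyth}
\tilde x^H\cR^{-1}\tilde x=x^HR^{-1}x+e^H\cR^{-1}e .
\end{equation}
So the optimal SNR on the window is the minimum of the left side, attained at $\tilde x=\cR f$.

Apply this to the augmented noise. The WLMF has the form $[f^T,f^H]^T$, and the augmented covariance operator preserves this form. Hence the minimizing extension again consists of a sequence and its conjugate. By \eqref{eq:spec} and Parseval's identity, the total SNR of the WLMFs is
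\[
\min_{\tilde X}\big\langle\Phi(\Theta;A,A^\#)\big\rangle,\qquad A=P^{-1/2}\tilde X .
\]
The infima over $\Theta$ and $\tilde X$ can be exchanged. We claim that
\begin{equation}\label{eq:J}
\cJ(\tilde X)\triangleq\inf_\Theta\langle\Phi\rangle=\big\langle\tr\tilde H+\Psi_\rho(\tilde H,\tilde H^\#)\big\rangle .
\end{equation}
The inequality ``$\ge$'' is \textit{Lemma 1}(ii) at each frequency, since $\langle\tr\tilde H^\#\rangle=\langle\tr\tilde H\rangle$. For ``$\le$'', fix a sequence of matrices that is dense in $\{\|\Theta\|<\rho\}$ and starts with $0$. For $\omega\in(0,\pi)$, let $\Theta_i(\omega)$ be the first minimizer of $\Phi$ among its first $i$ terms, and set $\Theta_i(-\omega)=\Theta_i^T(\omega)$. Each $\Theta_i$ is measurable and feasible. By \eqref{eq:swap}, the resulting integrands are even in $\omega$. They decrease to the pointwise infimum and are dominated by $\tr(\tilde H+\tilde H^\#)$, which proves \eqref{eq:J}.

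Finally, subtract the total SNR of the SLMFs. By \eqref{eq:pyth}, this turns $\langle\tr\tilde H\rangle$ into the first term of \eqref{eq:window}.

(ii) The output noise of the SLMFs has the spectral matrix $H_0=F_0^HPF_0$, so its correlations are real exactly when $H_0=H_0^\#$. In that case the extension $\tilde X=PF_0$ makes \eqref{eq:window} zero. Conversely, if \eqref{eq:window} is zero, a minimizing sequence converges to $PF_0$ in mean square. Then $\tilde H\to H_0$ in mean, and $\langle\|H_0-H_0^\#\|_1\rangle=0$.

(iii) The functional $\cJ$ is a partial infimum of a jointly convex function, and so is convex. \textit{Lemma 1}(i) with $V=0$ and the choice $\Theta=0$ give
\[
\langle\tr\tilde H\rangle\le\cJ(\tilde X)\le2\langle\tr\tilde H\rangle .
\]
Hence $\cJ$ is coercive and continuous, and by convexity it is weakly lower semicontinuous. Its infimum over extensions is at most $\cJ(X)$. Near-minimizers are therefore bounded, and since they agree with $X$ on growing windows, they converge weakly to $X$. So the infimum tends to $\cJ(X)$. The same argument shows that the total SNR of the SLMFs tends to $\langle\tr H\rangle$.

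(iv) Here $F_0=P^{-1}X$, and $\tilde X=X$ in \eqref{eq:window} gives the left inequality. For the right one, let $\kappa$ be the Fej\'er--Korovkin kernel \cite{Korovkin}. It is an even, nonnegative trigonometric polynomial of degree $m$, whose coefficients satisfy $\kappa_0=1$ and $\kappa_1=\cos\frac{\pi}{m+2}$. From $1-\cos l\omega\le l^2(1-\cos\omega)$ we get
\begin{equation}\label{eq:kernel}
0\le1-\kappa_l\le\frac{\pi^2l^2}{2(m+2)^2}.
\end{equation}
Put $\Delta=(H-H^\#)/2$, whose Fourier coefficients are $j\Omega_l$, and let $V=\kappa\star\sgn\Delta$ be the normalized periodic convolution. Then $V$ is Hermitian, has degree at most $m$, and satisfies $\|V\|\le1$ and $V^\#=-V$. The bank
\begin{equation}\label{eq:fir}
F=P^{-1}X(I+V)/2
\end{equation}
is supported on $\cI$. By \eqref{eq:fixed}, Parseval's identity and \textit{Lemma 1}(i), its total SNR is at least $\langle\tr H\rangle+\langle\tr(\Delta V)\rangle$ for every $P_c$. Moreover,
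\begin{align*}
\langle\tr(\Delta V)\rangle&=\big\langle\tr\big((\kappa\star\Delta)\sgn\Delta\big)\big\rangle\\
&\ge\langle\|\Delta\|_1\rangle-\sum_l(1-\kappa_l)\|\Omega_l\|_1 .
\end{align*}
Inserting \eqref{eq:kernel} proves \eqref{eq:rate}.\hfill\qedsymbol

\textit{Corollary 2}: Let $d=K=1$ and $a(\omega)=|X(\omega)|^2/P(\omega)$. Put $h=(a+a^\#)/2$ and $\epsilon=\sqrt{aa^\#}/h$, with $\epsilon=0$ where $h=0$. Then
\begin{align}
\Gamma_\infty(\rho)&=\big\langle h\,g(\min\{\rho,\rho_o(\epsilon)\},\epsilon)\big\rangle,\\
\Gamma_\infty(1)&=\tfrac12\big\langle|a(\omega)-a(-\omega)|\big\rangle .\label{eq:tv}
\end{align}

\textit{Proof:} Combine \textit{Theorem 4}(iii) with \textit{Lemma 1}(iii).\hfill\qedsymbol

\textit{Remark 5}: For long filters, the rule $\rho=\rho_o(\epsilon)$ of \cite{Wang} thus holds exactly at each frequency, once $\epsilon$ is taken to measure the balance between $\omega$ and $-\omega$. The guaranteed gain \eqref{eq:tv} is the spectral asymmetry of the whitened template. The filter \eqref{eq:fir} does not depend on $P_c$, and as $m\to\infty$ it keeps the stronger frequency of each pair $\pm\omega$.

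\section{Examples of the guaranteed SNR advantage}\label{sec:ex}
All values below are computed in closed form.

\noindent\textbf{Exact versus approximate bound.} Let
\[
R=\begin{bmatrix}5&4j\\-4j&5\end{bmatrix},\quad C=pI,\quad x=\begin{bmatrix}2\\-j\end{bmatrix}.
\]
The AUT with $Q=I$ has $(\lambda_1,\lambda_2)=(9,1)$ and $(\epsilon_1,\epsilon_2)=(1,-1)$, so the lower bound of \eqref{eq:g} is $1$. However, $R^{-1/2}x=[1,0]^T$ and $\Theta=(p/3)I$, so the true gain is $(3-p)/(3+p)$. It is below $1$ for all $0<p<3$, and it coincides with the bound of \textit{Theorem 3} at $\rho=p/3$.

\noindent\textbf{Two patterns.} The classification task in \cite{Wang} uses the patterns $x_1=[-0.5-j,\,1-j,\,-0.5-j]^T$ and $x_2=(1+j)[1,1,1]^T$. For $R=I$,
\[
H=\begin{bmatrix}4.5&-3+3j\\-3-3j&6\end{bmatrix}.
\]
The gain of either pattern can be made arbitrarily small. Their total gain is nevertheless at least $\|\Omega\|_1=6$, and this value is attained. The filters \eqref{eq:robust} are $f_1=[0.25-j,\,1-j,\,0.25-j]^T$ and $f_2=jf_1$. They raise the total SNR from $10.5$ to at least $16.5$ for every $C$.

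\noindent\textbf{One template in stationary noise.} Let $P=1$, $x(0)=1$ and $x(1)=j$, so the SLMF has an SNR of $2$. Without stationarity, the gain has the infimum $0$. With stationarity and $L=2$, the off-diagonal entry of $C$ is $c=\langle P_c\cos\omega\rangle$, and $|c|\le2/\pi$. The filter $w=z$ has the SNR $4/(1+\Im\{c\})$, and it is the WLMF when $P_c=jt\sgn(\cos\omega)$ with $0<t<1$. Letting $t\to1$ gives
\[
\Gamma_\cI(1)=2(\pi-2)/(\pi+2)\approx0.44 .
\]
For long filters, $a(\omega)=2+2\sin\omega$, and \eqref{eq:tv} gives $\Gamma_\infty(1)=4/\pi\approx1.27$.

\section{Complex-valued CNNs from the perspective of the guaranteed gain}\label{sec:cnn}
In the interpretation of \cite{Stankovic,Wang}, the columns of $X$ represent the features sought by a layer with $K$ channels and $L$ taps. Our results have two consequences for such a layer. The first concerns its width.

\textit{Corollary 3}: Let $K>L$, and let $s_1\ge\dots\ge s_K$ be the eigenvalues of $S$. In every admissible noise, the total gain is at least $2\sum_{i>L}s_i$.

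\textit{Proof:} Since $\rank H\le L$, there is an orthogonal projection $\Pi_0$ of rank $K-L$ with $H\Pi_0=0$. The spectrum of $j\Omega$ is symmetric about zero, so
\[
\tfrac12\|\Omega\|_1\ge\tr(-j\Omega\Pi_0)=\tr(S\Pi_0)\ge\sum_{i>L}s_i .
\]
Now apply \eqref{eq:main}.\hfill\qedsymbol

A layer with more than $L$ features that are independent over $\mathbb{R}$ therefore always has a positive guaranteed gain. If $K=2L$ and $S=I$, the total SNR is at least doubled for every $C$. The doubling was shown in \cite{Wang} for proper noise.

The second consequence concerns the structure of the optimal layer.

\textit{Corollary 4}: If $\Omega$ is nonsingular, the $K$ real outputs of the bank \eqref{eq:robust} are, up to a scale factor and a fixed orthogonal transform, the real and imaginary parts of the outputs of $K/2$ strictly linear filters.

\textit{Proof:} Here $\Pi=UU^H$ with $U\in\mathbb{C}^{K\times K/2}$ and $U^HU=I$, and $\Pi^*\Pi=0$ gives $U^TU=0$. Hence $O=\sqrt2\,[\Re U,-\Im U]$ is orthogonal. With $y=(R^{-1}XU)^Hr$, the output of the bank is $2\Re\{Uy\}=\sqrt2\,O\,[\Re y^T,\Im y^T]^T$.\hfill\qedsymbol

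\textit{Remark 6}: A complex convolution whose real and imaginary outputs are passed on separately is the usual first stage of a CNN with a split activation function. \textit{Corollary 4} shows that this stage realizes, up to an orthogonal mixing, the best widely linear bank for unknown impropriety, with one complex filter for every two features. This statement concerns the SNR before the activation, and makes no claim about training.

\section{Conclusion}\label{sec:con}
We have replaced the approximate lower bound on the SNR gain of the WLMF by an exact one, valid for all noise covariances and any number of templates. The least total gain is the trace norm of the imaginary part of the whitened Gram matrix. The condition for attaining it, the least favorable noise, and a filter bank that secures it have all been given explicitly. Exact bounds have also been obtained under limited impropriety and in stationary noise, where the guaranteed advantage is governed by spectral asymmetry. The guaranteed benefit of a widely linear convolutional layer can thus be computed from its features and the ordinary noise covariance alone.

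\begin{thebibliography}{99}
\bibitem{Stankovic} L. Stankovi\'c and D. Mandic, ``Convolutional neural networks demystified: A matched filtering perspective-based tutorial,'' \emph{IEEE Trans. Syst., Man, Cybern.: Syst.}, vol. 53, 2023.
\bibitem{Wang} Q. Wang, Z. Li, Z. Babic, W. Deng, L. Stankovi\'c, and D. P. Mandic, ``Widely linear matched filter: A lynchpin towards the interpretability of complex-valued CNNs,'' arXiv:2401.16729, 2024.
\bibitem{AUT} C. Cheong Took, S. C. Douglas, and D. P. Mandic, ``On approximate diagonalization of correlation matrices in widely linear signal processing,'' \emph{IEEE Trans. Signal Process.}, vol. 60, 2012.
\bibitem{Eriksson} J. Eriksson and V. Koivunen, ``Complex random vectors and ICA models: Identifiability, uniqueness, and separability,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{Yoon} Y. C. Yoon and H. Leib, ``Maximizing SNR in improper complex noise and applications to CDMA,'' \emph{IEEE Commun. Lett.}, vol. 1, 1997.
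\bibitem{Picinbono} B. Picinbono and P. Chevalier, ``Widely linear estimation with complex data,'' \emph{IEEE Trans. Signal Process.}, vol. 43, 1995.
\bibitem{Xia} Y. Xia and D. P. Mandic, ``Augmented performance bounds on strictly linear and widely linear estimators with complex data,'' \emph{IEEE Trans. Signal Process.}, vol. 66, 2018.
\bibitem{SSM} P. J. Schreier, L. L. Scharf, and C. T. Mullis, ``Detection and estimation of improper complex random signals,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{Chevalier} P. Chevalier and F. Pipon, ``New insights into optimal widely linear array receivers for the demodulation of BPSK, MSK, and GMSK signals corrupted by noncircular interferences---Application to SAIC,'' \emph{IEEE Trans. Signal Process.}, vol. 54, 2006.
\bibitem{Poor} H. V. Poor, ``Robust matched filters,'' \emph{IEEE Trans. Inf. Theory}, vol. 29, 1983.
\bibitem{Verdu} S. Verd\'u and H. V. Poor, ``Minimax robust discrete-time matched filters,'' \emph{IEEE Trans. Commun.}, vol. 31, 1983.
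\bibitem{Hellings} C. Hellings and W. Utschick, ``On the worst-case noise in Gaussian MIMO systems with proper and with improper signaling,'' in \emph{Proc. 21st Int. ITG Workshop on Smart Antennas}, 2017.
\bibitem{Leonardos} S. Leonardos and K. Daniilidis, ``A game-theoretic approach to robust fusion and Kalman filtering under unknown correlations,'' arXiv:1610.01045, 2016.
\bibitem{Schreier} P. J. Schreier and L. L. Scharf, \emph{Statistical Signal Processing of Complex-Valued Data}. Cambridge Univ. Press, 2010.
\bibitem{Sion} M. Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol. 8, 1958.
\bibitem{Watrous} J. Watrous, \emph{The Theory of Quantum Information}. Cambridge Univ. Press, 2018.
\bibitem{Artin} E. Artin, \emph{Geometric Algebra}. Interscience, 1957.
\bibitem{Robertson} H. P. Robertson, ``An indeterminacy relation for several observables and its classical interpretation,'' \emph{Phys. Rev.}, vol. 46, 1934.
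\bibitem{Holevo} A. S. Holevo, \emph{Probabilistic and Statistical Aspects of Quantum Theory}. North-Holland, 1982.
\bibitem{Korovkin} P. P. Korovkin, \emph{Linear Operators and Approximation Theory}. Hindustan Publ. Corp., 1960.
\end{thebibliography}

\end{document}
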